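\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\mR}{\mathbb R}
\newcommand{\mE}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cV}{\mathcal V}
\newcommand{\eps}{\epsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A fully lifted Lehner formula: Gaussian quadratic programs\\ with bounded covariance over arbitrary sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\bf Abstract}\vspace*{0.1in}

Lehner's formula gives the maximum of a Kronecker--Gaussian quadratic form over the sphere. Stojnic recently recovered it, for semi-definite coefficients, through \emph{Random Duality Theory} (RDT). On other sets the plain random dual is in general only a bound. We determine the true value.

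Let $X$ be a centered symmetric Gaussian $d\times d$ matrix whose entries have any covariance of operator norm at most $1/d$. Let $T$ be any subset of the unit ball and $f$ any bounded function on it. For large $d$, we prove that $\mE\sup_{x\in T}(\frac12x^TXx+f(x))$ equals, up to $O(d^{-1/500})$, a min-max expression in which only Gaussian vectors appear. The expression includes an infimum over partitions of $T$ into subexponentially many pieces. Under a suitable finite symmetry group, the pieces can be taken to be the orbits. Neither convexity nor product structure is assumed. Tightness comes from an exact concavity property: once the law of the selected point is prescribed, the best expected value of a Gaussian process is concave in the covariance.

\vspace*{0.2in}\noindent{\bf Index Terms: Lehner's formula; Random duality theory; Correlated Gaussian matrices; Non-convex spin glasses}.

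\section{Introduction}

Strong asymptotic freeness \cite{HT,Schultz} identifies the spectral edges of Kronecker--Gaussian matrices with those of a free operator, and Lehner's formula \cite{Lehner} computes the latter. Intrinsic freeness \cite{BBH,BCSH} shows that the Kronecker structure is not essential: it is enough that the covariance of the entries is small. These results concern the spectrum, and hence quadratic optimization over the whole sphere.

Collins and Yamagishi \cite{CY} and Stojnic \cite{S1,S2} approached Lehner's formula by Gaussian comparison. In RDT terms, a problem driven by a Gaussian matrix is replaced by a dual problem driven by Gaussian vectors, and the replacement is then shown to lose nothing. Such a statement makes sense on every set. It therefore raises a question that spectral methods do not reach: what takes the place of Lehner's formula when the sphere is replaced by an arbitrary set? The plain dual cannot be the answer, since it already fails for the GOE on the binary cube \cite{Tal}.

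We answer this question for all Gaussian matrices whose covariance is at most a constant times that of the GOE. Theorem \ref{thm:main} gives a two-sided formula with a polynomially small error, uniformly in the covariance, the subset of the unit ball and the deterministic part of the objective. The formula is a lifted dual of min-max type, evaluated on the best partition of the set into $e^{o(d)}$ pieces.

\section{Gaussian quadratic programs -- preliminaries and prior work}

\subsection{Mathematical setup and context}

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_1$ for the operator, Frobenius and trace norms. The letter $C$ denotes absolute constants. Given finitely many symmetric $B_i\in\mR^{d\times d}$ and independent standard normals $g_i$, set
\[
X=\sum_ig_iB_i,\qquad \Phi(A)=\mE XAX=\sum_iB_iAB_i .
\]
Every centered real symmetric Gaussian matrix has this form. Our only assumption on $X$ is
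\begin{equation}\label{eq:cov}
\mE(\tr AX)^2\le\|A\|_F^2/d\qquad\text{for all }A\in\mR^{d\times d}.
\end{equation}
For a nonempty subset $T$ of the unit ball of $\mR^d$ and a bounded $f:T\to\mR$, the \emph{random primal} is
\[
\xi(T)=\sup_{x\in T}\Big(\tfrac12x^TXx+f(x)\Big).
\]
By Gaussian concentration, $\xi(T)$ is within $O(d^{-1/2})$ of its mean, so we study $\mE\xi(T)$. A nonzero mean of $X$ can be placed in $f$. A bilinear form $y^TGx$ is covered by taking for $X$ the symmetric dilation of $G$.

The model of \cite{S1} has $d=kn$ and $X=n^{-1/2}\sum_{i=1}^lA_i\otimes\bar G_i$, where the $A_i$ are symmetric $k\times k$ matrices and the $\bar G_i$ are independent GOE matrices with off-diagonal variance one. If $T$ is the sphere and $f(x)=\frac12x^T(A_0\otimes I)x$, then for fixed coefficients \cite{Lehner,HT,Schultz}
\[
\lim_{n\to\infty}2\,\mE\xi(T)=\inf_{Z\succ0}\lambda_{\max}\Big(A_0+Z+\sum_{i=1}^lA_iZ^{-1}A_i\Big).
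\]
For $A_i\succeq0$, comparison arguments give the upper bound \cite{CY} and the equality \cite{S1}. The lower bound for indefinite coefficients is treated in \cite{S2}.

Two lines of work go beyond the sphere. The first allows general sets and starts from Gordon's inequality \cite{Gordon}. For matrix variables with a fixed number of columns, Ghane, Malik and Hassibi \cite{GMH} obtain the exact asymptotic value of convex-concave problems, and Bosch \cite{Bosch} obtains a one-sided asymptotic bound without convexity. Stojnic's fully lifted RDT \cite{S3} uses nested exponential moments for bilinear problems with i.i.d.\ entries. Our dual uses the same nesting, which goes back to \cite{Ruelle,Guerra}.

The second line is spin glass theory. It gives exact values, but for spheres and product sets, with a covariance that depends on finitely many overlaps. Convex covariances are treated in \cite{Guerra,Tal,Pan}. For non-convex ones, Mourrat \cite{M1,M2} proved a one-sided Hamilton--Jacobi bound, and Chen and Mourrat \cite{CM} proved a critical point representation. In 2026 the limits of non-convex multi-species and vector models were identified in works of Chen, Mourrat, Boursier, Ho and others, for which we rely on the account in \cite[Section 2]{Bosch}. Those works use Hopf's formula, convexity of the initial condition, and constraints on the magnetization or the empirical measure. They are the closest precedent for the shape of our formula and for Section \ref{sec:handle}, and we claim no novelty for the models they cover. Theorem \ref{thm:main} removes both the structure of the set and the structure of the covariance.

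\subsection{Replacing the Gaussian matrix with Gaussian vectors}

Fix the parameters
\begin{equation}\label{eq:par}
\eps=1/\lfloor d^{1/500}\rfloor,\qquad r=\eps^{-48},\qquad \theta=\frac{d}{r\eps^2},\qquad\theta_j=j\theta .
\end{equation}
A \emph{chain} is a sequence $P$ of $d\times d$ matrices with $0=P_0\preceq P_1\preceq\dots\preceq P_r$ and $\tr P_r\le1$. Put $D_j(P)=\Phi(P_j-P_{j-1})$, and let $h_j\sim\mathcal N(0,D_j(P))$ be independent vectors in $\mR^d$. Define $\psi_T(P)=Z_0$ by the recursion
\begin{equation}\label{eq:psi}
Z_r=\sup_{x\in T}\Big(f(x)+\sum_{j=1}^r\big(h_j^Tx-\tfrac{\theta_j}2x^TD_j(P)x\big)\Big),\qquad
Z_{j-1}=\frac1{\theta_j}\log\mE_{h_j}e^{\theta_jZ_j}.
\end{equation}
A \emph{profile} is a pair $(Q,S)$, where $Q$ is a chain, $S\succeq Q_r$ and $\tr S\le1$. It is \emph{admissible for $T$} if
\begin{equation}\label{eq:adm}
\|S-Q_1\|_F\le d^{-1/3}\qquad\text{and}\qquad\|\Phi(xx^T-S)\|_F\le d^{-3/4}\quad\text{for all }x\in T.
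\end{equation}
In the Kronecker case, the second condition plays the role of fixing the Gram matrix of $x$. The \emph{lifted random dual} is
\begin{equation}\label{eq:L}
L(T)=\inf_{(Q,S)\text{ admissible}}\ \sup_{P}\Big(\psi_T(P)+\frac\theta4\sum_{j=1}^r\tr\big((S-Q_j)\,\Phi(S+Q_j-2P_j)\big)\Big),
\end{equation}
where $P$ runs over all chains and $\inf\emptyset=+\infty$.

\begin{theorem}\label{thm:main}
There are absolute constants $C,d_0$ such that the following holds for $d\ge d_0$. Let $X$ satisfy (\ref{eq:cov}), let $T$ be a nonempty subset of the unit ball, and let $f$ be bounded. Then
\[
\Big|\,\mE\xi(T)-\inf_{T=T_1\cup\dots\cup T_M}\ \max_{i\le M}L(T_i)\Big|\le Cd^{-1/500},
\]
where the infimum is over partitions of $T$ into $M\le\exp(d^{0.91})$ nonempty pieces.
\end{theorem}

\begin{remark}
If $\mE(\tr AX)^2\le v^2\|A\|_F^2$, one divides $X$ and $f$ by $v\sqrt d$. In the original scale the error is then $Cv\,d^{1/2-1/500}$. A Kronecker--Gaussian matrix has $v^2d\le2k^2\|\sum_{i\ge1}A_i^2\|$. When this norm is bounded, the error vanishes for $k\le n^{1/500}$, for any $l$ and for indefinite $A_i$. We have not optimized the exponents.
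\end{remark}

From now on $d$ is large. We use $d\ge\eps^{-500}$ and $\log(3d)\le1/\eps$ without comment.

\section{RDT characterization of $\mE\xi(T)$}

We organize the proof along the four RDT steps used in \cite{S1}:
\begin{enumerate}
\item \emph{Representing the underlying optimization.} We embed the primal and the dual in one family.
\item \emph{Determining the random dual.} We prove that $L$ is an upper bound.
\item \emph{Handling the random dual.} We prove concavity in the covariance.
\item \emph{Checking strong random duality.} We construct a partition on which the bound is tight.
\end{enumerate}

\subsection{Representing the underlying optimization}

\subsubsection{Elementary bounds and discretization}

Condition (\ref{eq:cov}) says that the Gram matrix $(\tr B_iB_{i'})$ has norm at most $1/d$. Applied to rank one matrices, it also gives $\|\Phi(xy^T)\|\le|x||y|/d$. Hence, for matrices $A$ and vectors $z_i$,
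\begin{equation}\label{eq:el1}
\|\Phi(A)\|\le\frac{\|A\|_1}d,\qquad\|\Phi(A)\|_F\le\frac{\|A\|_1}{\sqrt d},\qquad\Big\|\sum_iB_i\otimes z_i\Big\|_F^2\le\frac1d\sum_i|z_i|^2 .
\end{equation}
In particular $\Phi(I)\preceq I$. A net argument gives $\mE\|X\|\le C$. Put
\[
\phi(x,y)=(x^TB_iy)_i,\qquad\phi(x)=\phi(x,x),\qquad N(x)=\sum_i(x^TB_ix)B_i.
\]
For $|x|\le1$ we then have
\begin{equation}\label{eq:el2}
|\phi(x)|^2\le\frac1d,\qquad\|N(x)\|_F\le\frac1d,\qquad\Big\|\sum_iB_i\otimes B_ix\Big\|_F^2\le\frac1d,\qquad\Big\|\sum_iB_i\otimes B_i\Big\|_F^2\le1 .
\end{equation}

Let $W\in\mR^{d\times d}$ have independent standard normal entries. Both $\mE\Phi(W)\Phi(W)^T$ and $\mE\Phi(W)^T\Phi(W)$ equal $\sum_{i,i'}\tr(B_iB_{i'})B_iB_{i'}\preceq I/d$. The noncommutative Khintchine inequality \cite{Tropp} gives
\begin{equation}\label{eq:nck}
\mE\|\Phi(W)\|^2\le C\log d/d .
\end{equation}
This bounds the Gaussian width of $\{\Phi(A):A\succeq0,\ \tr A\le1\}$. By Sudakov's inequality \cite{Versh}, the covering number $\mathsf N(\rho)$ of this set at Frobenius distance $\rho/\sqrt d$ satisfies
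\begin{equation}\label{eq:net}
\log\mathsf N(\rho)\le C\rho^{-2}\log d .
\end{equation}
We call $\sup_{x,y\in T}\|\Phi(xx^T-yy^T)\|_F$ the \emph{$\Phi$-diameter} of $T$.

Split the unit ball into at most $(3d)^d$ cells of diameter at most $2/d$. In every cell that meets $T$, choose a representative in $T$ at which $f$ is within $1/d$ of its supremum over the cell. The representatives form a \emph{skeleton} $T^\circ$. For $U\subset T^\circ$, let $\hat U$ be the set of points of $T$ whose representative is in $U$. Then
\begin{equation}\label{eq:skel}
\mE\xi(T)\le\mE\xi(T^\circ)+\eps,\qquad\psi_{\hat U}(P)\le\psi_U(P)+\eps .
\end{equation}
The first bound follows from $\mE\|X\|\le C$. For the second, the two values of $Z_r$ differ by at most $\frac Cd(\eps^{-2}+\sum_j|h_j|)$. The map $Z_r\mapsto Z_0$ is convex, so it suffices to average this difference with the density $\prod_je^{\theta_j(Z_j-Z_{j-1})}$ of $\hat U$. Write $h_j=D_j(P)^{1/2}\gamma$. Given the earlier fields, $\gamma$ has a log-density with respect to $\mathcal N(0,I)$ that is $\theta_j/\sqrt d$-Lipschitz. Integration by parts bounds the mean of $|\gamma|$ by $\sqrt d+\theta_j/\sqrt d$. So $|h_j|$ has mean at most $2\eps^{-2}$, and (\ref{eq:skel}) follows.

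\subsubsection{The nested functional}

For the rest of this subsection, $T$ is finite with $|T|\le(3d)^d$. Put $\beta=\theta_{r+1}$, so that $d\eps^{-2}\le\beta\le2d\eps^{-2}$ and $\beta^{-1}\log|T|\le\eps$.

Let $\Gamma=(\Gamma_1,\dots,\Gamma_r)$ be positive semi-definite matrices indexed by $T$. Take independent $Y_j\sim\mathcal N(0,\Gamma_j)$ in $\mR^T$, and put $\tilde Y_j=Y_j-\frac{\theta_j}2\diag\Gamma_j$. For $H\in\mR^T$ define
\begin{equation}\label{eq:rec}
F_r(H)=\frac1\beta\log\sum_{x\in T}e^{\beta H(x)},\qquad F_{j-1}(H)=\frac1{\theta_j}\log\mE e^{\theta_jF_j(H+\tilde Y_j)},\qquad F(H;\Gamma)=F_0(H).
\end{equation}
Each $F_j$ is convex and increasing, and commutes with adding constants. Let $H_j=H+\tilde Y_1+\dots+\tilde Y_j$. The \emph{tilted measure} on the fields and $x\in T$ has density
\begin{equation}\label{eq:dens}
e^{\beta(H_r(x)-F_r(H_r))}\prod_{j=1}^re^{\theta_j(F_j(H_j)-F_{j-1}(H_{j-1}))}=\exp\Big(\beta H_r(x)-\theta\sum_{j=0}^rF_j(H_j)\Big)
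\end{equation}
with respect to the Gaussian law times counting measure. We write $\la\cdot\ra$ for its expectation. We write $\la\cdot\ra_j$ and $\Var_j$ for the expectation and variance given the $\sigma$-field $\cF_j$ of the first $j$ levels. The variance of a vector is the sum of the variances of its coordinates.

Suppose that we add to $H_r$ a function $w$ of $x$ and of the fields. The resulting changes $\Delta_j$ of $F_j(H_j)$ satisfy $\Delta_{j-1}=\theta_j^{-1}\log\la e^{\theta_j\Delta_j}\ra_{j-1}$, with $\Delta_{r+1}=w$. Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\Delta_j\ge\lambda^{-1}\log\la e^{\lambda w}\ra_j\qquad\text{for }0<\lambda\le\theta_{j+1}.
\end{equation}
For $w\in\mR^T$, expanding the same recursion to second order and summing by parts gives
\begin{equation}\label{eq:hess}
\nabla F_j[w]=\la w\ra_j,\qquad\nabla^2F_j[w,w]=\theta_{j+1}\Var_jw+\theta\sum_{i=j+1}^r\la\Var_iw\ra_j .
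\end{equation}
By Gaussian integration by parts, the derivative of $F$ when $\Gamma_j$ moves in the direction $ww^T$ is
\begin{equation}\label{eq:heat}
\frac12\Big\la\nabla^2F_j[w,w]+\theta_j\la w\ra_j^2-\theta_jw^2\Big\ra=\frac\theta2\sum_{i=j}^r\la\Var_iw\ra\ \ge0 .
\end{equation}

If $\Gamma'$ is a second family with fields $Y_j'$, then
\begin{equation}\label{eq:mono}
F(H;\Gamma)\le F(H;\Gamma+\Gamma')\le\mE F\Big(H+\sum_jY'_j;\Gamma\Big).
\end{equation}
The first inequality follows from (\ref{eq:heat}). For the second we use the dual form of Talagrand's transport inequality \cite{Ledoux}: for a standard normal vector $\gamma$ and a Lipschitz function $u$,
\[
\lambda^{-1}\log\mE e^{\lambda u(\gamma)}\le\mE\sup_z\big(u(\gamma+z)-|z|^2/(2\lambda)\big).
\]
Write $Y_j'(x)=a(x)^T\gamma$. Since $a(x)^Tz-|z|^2/(2\theta_j)\le\theta_j|a(x)|^2/2$, we get $\theta_j^{-1}\log\mE e^{\theta_jF_j(H+\tilde Y'_j)}\le\mE F_j(H+Y_j')$. Convexity then lets us move these expectations outside the recursion, one level at a time.

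\subsubsection{One family for the primal and the dual}

Let $\Omega$ be the cone of all $\omega=(t,D_1,\dots,D_r)$ with $t\ge0$ and $D_j\succeq0$. We use the order defined by this cone and the Euclidean norm
\[
\|\omega\|^2=t^2+rd\sum_j\|D_j\|_F^2.
\]
Write $F(H;\omega)$ for (\ref{eq:rec}) with
\[
\Gamma_j(x,y)=x^TD_jy+\mathbf 1_{\{j=1\}}\tfrac t4\,\phi(x)^T\phi(y).
\]
The primal corresponds to $\omega_X=(1,0,\dots,0)$ and the dual to $\omega_P=(0,D_1(P),\dots,D_r(P))$. Indeed, (\ref{eq:mono}), Jensen's inequality and (\ref{eq:el2}) give
\begin{equation}\label{eq:ends}
|F(f;\omega_X)-\mE\xi(T)|\le\eps,\qquad0\le F(f;\omega_P)-\psi_T(P)\le\eps .
\end{equation}
Since $\sum_j\|D_j\|_1\le\|\omega\|$, applying (\ref{eq:mono}) to the absolute value of $\omega-\omega'$ gives
\begin{equation}\label{eq:holder}
|F(H;\omega)-F(H;\omega')|\le C\|\omega-\omega'\|^{1/2}.
\end{equation}

Fix a probability $\mu_0$ of full support on $T$. Put $\tau=d/r\le\theta$ and
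\[
\bar F(\omega)=\min_{w\in\mR^T}\Big(F(f+w;\omega)+\frac1\tau\log\mu_0(e^{-\tau w})\Big).
\]
This function is increasing in $\omega$ and obeys (\ref{eq:holder}). As $F(H;\omega)\ge\max H$, we have $\min f\le\bar F(\omega)\le F(f;\omega)$. The expression being minimized is strictly convex and coercive modulo constants. Let $w_\omega$ be its minimizer, normalized by $\mu_0(e^{-\tau w_\omega})=1$.

In what follows, $\la\cdot\ra$ refers to the tilted measure of $(f+w_\omega;\omega)$. By stationarity, the law of $x$ under this measure is $\mu=e^{-\tau w_\omega}\mu_0$. For $1\le j\le r$ set
\[
m_j=\la x\ra_j,\qquad K_j=\la xx^T\ra_j-m_jm_j^T,\qquad Q_j=\la m_jm_j^T\ra,\qquad q_j=\tr Q_j,\qquad S=\la xx^T\ra .
\]
Since $(m_j)$ is a martingale, $(Q,S)$ is a profile. In the interior of $\Omega$, the envelope theorem and (\ref{eq:heat}) give
\begin{equation}\label{eq:grad}
\partial_t\bar F=\frac\theta8\sum_{j=1}^r\la\Var_j\phi\ra,\qquad\nabla_{D_j}\bar F=\frac\theta2\sum_{i=j}^r(S-Q_i).
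\end{equation}

Finally, we regularize in $\omega$. Put $\sigma^2=\eps^2/(rd)$ and $\omega_*=(\eps^2,\sigma^2I,\dots,\sigma^2I)$, so that $\|\omega_*\|=\sqrt2\eps^2$. For $\bar\omega\in\Omega$ define
\[
G(\bar\omega)=\max_{\omega\in\Omega}\big(\bar F(\omega)-\eps^{-3}\|\omega-\bar\omega-\omega_*\|^2\big).
\]
We call any maximizer $\omega$ a \emph{contact point} for $\bar\omega$. Removing a nonzero negative part from $\omega-\bar\omega-\omega_*$ would increase the objective. Hence $\omega\succeq\bar\omega+\omega_*$. In particular, $\omega$ is interior and $D_j\succeq\sigma^2I$. From (\ref{eq:holder}),
\begin{equation}\label{eq:close}
\|\omega-\bar\omega\|\le C\eps^2,\qquad|G(\bar\omega)-\bar F(\bar\omega)|\le C\eps .
\end{equation}
Maximality and the first order condition then give, whenever $\omega+\eta\in\Omega$,
\begin{equation}\label{eq:contact}
\bar F(\omega+\eta)\le\bar F(\omega)+\nabla\bar F(\omega)[\eta]+\eps^{-3}\|\eta\|^2,\qquad|\nabla\bar F(\omega)[\eta]|\le C\eps^{-1}\|\eta\| .
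\end{equation}
By linearity, the second bound holds for every $\eta$.

\subsection{Determining the random dual}

\begin{theorem}\label{thm:upper}
Under the assumptions of Theorem \ref{thm:main}, $\mE\xi(T)\le L(T)+C\eps$.
\end{theorem}

To a profile we attach the linear form
\[
\Lambda_{Q,S}(t,D)=\frac\theta4\sum_{j=1}^r\tr\Big((S-Q_j)\big(t\,\Phi(S+Q_j)+2(D_1+\dots+D_j)\big)\Big).
\]
The expression in (\ref{eq:L}) is $\psi_T(P)-\Lambda_{Q,S}(\omega_P-\omega_X)$. The next theorem says that $\bar F$ nearly solves a Hamilton--Jacobi equation at contact points. We use it for both directions of Theorem \ref{thm:main}.

\begin{theorem}\label{thm:hj}
Assume (\ref{eq:cov}). Let $|T|\le(3d)^d$, and let $T$ have $\Phi$-diameter at most $2d^{-3/4}$. For any $\mu_0$ of full support, the profile at any contact point $\omega$ satisfies $\|S-Q_1\|_F\le d^{-1/3}$ and
\[
\big|\nabla\bar F(\omega)[(t,D)]-\Lambda_{Q,S}(t,D)\big|\le C\eps|t|\qquad\text{for every direction }(t,D).
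\]
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We use a maximum principle, as in \cite{M1,M2}. Let $(Q,S)$ be admissible for $T$. Then $T$ has $\Phi$-diameter at most $2d^{-3/4}$. By (\ref{eq:skel}) we may replace $T$ with a skeleton. Take for $\mu_0$ the law of $x$ under the tilted measure of $(f;\omega_X)$. Then $w=0$ is stationary at $\omega_X$, so $\bar F(\omega_X)=F(f;\omega_X)$.

Let $C_1$ be a large constant. Maximize $G(\bar\omega)-\Lambda_{Q,S}(\bar\omega)-C_1\eps t$ over the compact convex set of points $\bar\omega=t\omega_X+(1-t)\omega_P$, with $t\in[0,1]$ and $P$ a chain.

Suppose that a maximizer $\bar\omega$ has $t>0$. Let $\omega$ be a contact point for it, with profile $(Q',S')$. Put $P'=(Q+Q')/2$ and $\eta=\omega_{P'}-\omega_X$. For small $s>0$, the point $\bar\omega+s\eta$ is feasible and
\[
G(\bar\omega+s\eta)-G(\bar\omega)\ge\bar F(\omega+s\eta)-\bar F(\omega).
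\]
Since $\Phi$ is self-adjoint for the trace pairing,
\[
\Lambda_{Q',S'}(\eta)-\Lambda_{Q,S}(\eta)=\frac\theta4\sum_{j=1}^r\tr\big((S-Q_j+S'-Q_j')\,\Phi(S-S')\big).
\]
By (\ref{eq:adm}) and Theorem \ref{thm:hj}, this is at most $\beta d^{-1/3}d^{-3/4}\le\eps$ in absolute value. So, by Theorem \ref{thm:hj} again, the objective increases along $\eta$ at a rate of at least $(C_1-C)\eps>0$. This is a contradiction.

The maximum is therefore attained at $t=0$. Comparing it with the value at $\omega_X$ gives
\[
G(\omega_X)\le\max_P\big(G(\omega_P)-\Lambda_{Q,S}(\omega_P-\omega_X)\big)+C_1\eps .
\]
We conclude with (\ref{eq:close}), $\bar F\le F(f;\cdot)$ and (\ref{eq:ends}).
\end{proof}

It remains to prove Theorem \ref{thm:hj}. The difficulty is that $\Var_j\phi$ depends on fourth moments and, for a general covariance, is not a function of finitely many overlaps. We evaluate it after a weak observation of $x$, and then show that the observation changes little.

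\subsubsection{A weak observation}

We use Gaussian pinning in the form of \cite{Eldan,EM}. Let $x$ have a finitely supported law on the unit ball. Let $y(u)=ux+\mathsf B(u)$, where $\mathsf B$ is an independent standard Brownian motion in $\mR^d$. Denote by $m(u)$ and $K(u)$ the conditional mean and covariance of $x$ given the path up to time $u$. It is standard that $\frac{d}{du}\mE|m(u)|^2=\mE\|K(u)\|_F^2$, and that this path has mutual information at most $u/2$ with $x$.

The \emph{observation of strength $b$} consists of an independent time $u$, uniform on $[3b,4b]$, and the path up to time $u$. Its information about $x$ is at most $2b$. Write $m=m(u)$ and $K=K(u)$. Since $\mE|m(\cdot)|^2$ is increasing and at most one,
\begin{equation}\label{eq:pin}
\mE\|K\|_F^2\le1/b,\qquad\mE|m(u+s)-m|^2\le s/b\quad(s>0).
\end{equation}

\begin{lemma}\label{lem:wick}
Suppose that $\|\Phi(xx^T)-\Sigma\|_F\le2d^{-3/4}$ almost surely, for a fixed matrix $\Sigma$. For the observation $\pi$ of strength $b=\eps^{16}d$,
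\[
\Big|\mE\Var(\phi(x)\mid\pi)-2\,\mE\tr\big(K(\Sigma+\Phi(mm^T))\big)\Big|\le C\eps^3/d .
\]
\end{lemma}

\begin{proof}
Put $a=x-m$ and $U(x)=N(x)x-2\Sigma x$. We have $\phi(x)=\phi(m)+2\phi(m,a)+\phi(a)$ and $a^TN(x)x=\phi(x)^T(\phi(m,a)+\phi(a))$. Expanding both shows that the difference in the statement equals
\begin{equation}\label{eq:four}
\mE\,a^TU(x)+\mE\,a^TN(a)m-\mE\tr(N(m)K)-\mE\sum_i(\tr B_iK)^2 .
\end{equation}
By (\ref{eq:cov}), (\ref{eq:el2}) and (\ref{eq:pin}), the last two terms are at most $1/(d\sqrt b)$ in absolute value.

For the first term, the increments of $y$ over $[0,b]$, $[b,2b]$ and $[2b,3b]$ give three $\pi$-measurable vectors $y_p=x+\zeta_p/\sqrt b$, with independent standard normal $\zeta_p$. Set
\[
\hat U=\sum_i(y_1^TB_iy_2)B_iy_3-\Sigma(y_1+y_2).
\]
Expand $\hat U$ in $\zeta_1,\zeta_2,\zeta_3$. The constant term is $U(x)$, and the other seven terms are orthogonal. The linear ones have coefficients $\Phi(xx^T)-\Sigma$ (twice) and $N(x)$. The bilinear and trilinear ones have the last two tensors in (\ref{eq:el2}) as coefficients. Thus
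\[
\mE|\hat U-U(x)|^2\le\frac{8d^{-3/2}+d^{-2}}b+\frac3{db^2}+\frac1{b^3}\le\frac{\eps^6}{d^2}.
\]
Since $\mE\,a^T\hat U=0$ and $\mE|a|^2\le1$, the first term of (\ref{eq:four}) is at most $\eps^3/d$ in absolute value.

For the second term put $s=\sqrt d$. Let $y'$ and $y''$ be the increments of $y$ over $[u,u+s]$ and $[u+s,u+2s]$, divided by $s$. Set
\[
\hat V=\sum_i\big((y'-m)^TB_i(y''-m)\big)B_im .
\]
Then $\mE(\hat V\mid x,\pi)=N(a)m$, and $\hat V$ is known at time $u+2s$. Therefore
\[
\mE\,a^TN(a)m=\mE\,(m(u+2s)-m)^T\hat V .
\]
The quadratic form $z\mapsto\|\Phi(mz^T)\|_F^2$ is nonnegative and has trace at most $1/d$ by (\ref{eq:el2}). Its matrix thus has Frobenius norm at most $1/d$, and $\mE\|\Phi(ma^T)\|_F^2\le1/(d\sqrt b)$. Expanding $\hat V$ as above,
\[
\mE|\hat V|^2\le\frac{16}{d^2}+\frac2{sd\sqrt b}+\frac1{s^2d}\le\frac{C\eps^{-8}}{d^2}.
\]
By (\ref{eq:pin}), the second term is at most $C\sqrt{s/b}\,\eps^{-4}/d\le\eps^3/d$ in absolute value.
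\end{proof}

\subsubsection{Stability under a weak observation}

We now work in the setting of Theorem \ref{thm:hj}. Since $D_j\succeq\sigma^2I$, the field at level $j$ contains an independent summand $\sigma\gamma_j^Tx$ with $\gamma_j\sim\mathcal N(0,I)$. We include $\gamma_j$ in $\cF_j$. By (\ref{eq:dens}), the gradient in $\gamma_j$ of the Lebesgue log-density of the tilted measure is
\begin{equation}\label{eq:score}
\mathsf s_j=-\gamma_j+\sigma\theta_jx+\sigma\theta\sum_{i=j}^r(x-m_i).
\end{equation}

\begin{lemma}\label{lem:stab}
Let $1\le j<j+\ell\le r$. Let $m$ be the conditional mean of $x$ given $\cF_j$ and an observation of strength $b$. Then
\[
\la|m-m_j|^2\ra\le2(q_{j+\ell}-q_j)+\frac{8b}{\ell\sigma^2\theta_j^2},
\]
where the bracket also averages over the observation.
\end{lemma}

\begin{proof}
Put $V=m-m_j$, $e^2=\la|V|^2\ra$, and $c_i=\la V^T(x-m_i)\ra$ for $i\ge j$. Then $c_j=e^2$.

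Given $\cF_j$ and $u$, the vector $m$ is the gradient of a convex function evaluated at $ux+\mathsf B(u)$. So the average of $V$ over the observation noise is a monotone map $\bar V$ of $x$. If $x'$ is a conditionally independent copy of $x$ given $\cF_i$, then
\[
c_i=\tfrac12\big\la(\bar V(x)-\bar V(x'))^T(x-x')\big\ra\ge0.
\]

For $i>j$, the vector $V$ does not involve the coordinate $\gamma_i$, so $\la V^T\mathsf s_i\ra=0$. By (\ref{eq:score}),
\begin{equation}\label{eq:ibp}
\big\la V^T(\gamma_i-\sigma\theta_im_{i-1})\big\ra=\sigma\theta_ic_{i-1}+\sigma\theta\sum_{p=i}^rc_p\ge\sigma\theta_ic_{i-1}.
\end{equation}

We bound the left side through relative entropy. Given $\cF_{i-1}$, the log-density of $\gamma_i$ with respect to $\mathcal N(\sigma\theta_im_{i-1},I)$ has gradient $\sigma\theta_i\la m_i-m_{i-1}\mid\cF_{i-1},\gamma_i\ra$. By the Gaussian logarithmic Sobolev inequality \cite{Ledoux}, the relative entropy is on average at most $\frac12\sigma^2\theta_i^2(q_i-q_{i-1})$. Conditioning also on $V$ adds the mutual information $J_i=I(\gamma_i;V\mid\cF_{i-1})$. A law with relative entropy $h$ with respect to $\mathcal N(z,I)$ has mean within $\sqrt{2h}$ of $z$. So (\ref{eq:ibp}) gives
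\[
c_{i-1}\le e\sqrt{q_i-q_{i-1}+2J_i/(\sigma\theta_i)^2}.
\]
Also $c_j-c_{i-1}=\la V^T(m_{i-1}-m_j)\ra\le e\sqrt{q_{i-1}-q_j}$. Adding the two bounds yields
\[
e^2\le2(q_i-q_j)+4J_i/(\sigma\theta_j)^2.
\]
By the chain rule and data processing, $\sum_{i>j}J_i\le I(x;V\mid\cF_j)\le2b$. Choose $i\in(j,j+\ell]$ with $J_i\le2b/\ell$.
\end{proof}

Take $\ell=1$ and $b=\sqrt d$, and note that $(\sigma\theta)^2=d/(r^3\eps^2)$. The law of total covariance and (\ref{eq:pin}) give, for $j<r$,
\[
\la\|K_j\|\ra\le d^{-1/4}+2(q_{j+1}-q_j)+8r^3d^{-1/2}.
\]
Since $\|K_r\|\le1$, it follows that
\begin{equation}\label{eq:sumK}
\sum_{j=1}^r\la\|K_j\|\ra\le C .
\end{equation}

\subsubsection{Concentration of the overlaps}

The idea that a contact point forces overlaps to concentrate is due to Mourrat \cite{M1}. We need it in a form that does not depend on the number of overlaps.

\begin{lemma}\label{lem:conc}
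Let $\ell=\eps^{12}r$ and $1\le j\le r-\ell$. Then
\[
\rho_j:=\sqrt d\,\big\la\|\Phi(m_jm_j^T-Q_j)\|_F\big\ra\le C(\eps^{11}+q_{j+\ell}-q_j).
\]
\end{lemma}

\begin{proof}
First take any $j\le r$ and any symmetric $B$ with $\|B\|\le1$. Replace $\sigma\gamma_j^Tx$ by $\sigma\gamma_j^T(I+sB)x$. This adds $\sigma^2(2sB+s^2B^2)$ to $D_j$. Call the new parameter $\omega_s$. The change in $H_r(x)$ is
\[
U_s=s\sigma O_j-\tfrac12s^2\theta_j\sigma^2|Bx|^2,\qquad O_j=(\gamma_j-\sigma\theta_jx)^TBx .
\]
By (\ref{eq:jensen}), the identity $\mu=e^{-\tau w_\omega}\mu_0$, and the Cauchy--Schwarz inequality,
\[
\bar F(\omega_s)-\bar F(\omega)\ge\inf_{w\in\mR^T}\frac1\tau\log\big(\la e^{\tau(w+U_s)}\ra\la e^{-\tau w}\ra\big)\ge\frac2\tau\log\la e^{\tau U_s/2}\ra .
\]
Add the inequalities for $s$ and $-s$, and compare the coefficients of $s^2$ with those from (\ref{eq:contact}). Since $\tr\nabla_{D_j}\bar F\le\beta/2$, we obtain
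\[
\tfrac\tau4\Var O_j\le\beta+4\eps^{-3}rd^2\sigma^2\le C\beta .
\]
So $\Var O_j\le Cr\eps^{-2}$, where $\Var$ refers to the whole tilted measure.

Next, integrate by parts in $\gamma_j$ in the direction $Bx$. The derivatives of the $m_i$ are given by (\ref{eq:hess}). With (\ref{eq:sumK}), this yields
\[
\la(\mathsf s_j^TBx)^2\ra\le1+2\sigma^2\theta\beta\sum_{i=1}^r\la\|K_i\|\ra\le1+C\sigma^2\theta\beta .
\]
Let $R_j$ be the symmetric part of $\sum_{i=j}^rx(x-m_i)^T$. By (\ref{eq:score}), $\sigma\theta\tr(BR_j)=O_j+\mathsf s_j^TBx$. The last two bounds and homogeneity give
\[
\Var\tr(BR_j)\le Cr\|B\|^2\qquad\text{for every symmetric }B.
\]
Take $B=\sqrt d\,\Phi(W+W^T)/2$ and average over $W$. By (\ref{eq:nck}),
\begin{equation}\label{eq:R}
d\,\big\la\|\Phi(R_j-\la R_j\ra)\|_F^2\big\ra\le Cr\log d .
\end{equation}

For $j\le r-\ell$, the martingale property gives
\[
\ell^{-1}\la R_j-R_{j+\ell}\ra_j=\la xx^T\ra_j-m_jm_j^T-E_j,\qquad E_j\succeq0,\quad\la\tr E_j\ra\le q_{j+\ell}-q_j .
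\]
Center this identity and apply $\Phi$. Using (\ref{eq:R}), the bound on the $\Phi$-diameter, and (\ref{eq:el1}), we get
\[
\rho_j\le C\sqrt{r\log d}/\ell+2d^{-1/4}+2(q_{j+\ell}-q_j).
\]
The claim follows because $\sqrt r/\ell=\eps^{12}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hj}]
By (\ref{eq:grad}) and (\ref{eq:contact}),
\[
\tfrac\theta2\|S-Q_1\|_F\le\|\nabla_{D_1}\bar F\|_F\le C\eps^{-1}\sqrt{rd}.
\]
Hence $\|S-Q_1\|_F\le C\eps^{-71}d^{-1/2}\le d^{-1/3}$.

The $D$-derivatives in (\ref{eq:grad}) agree exactly with $\Lambda_{Q,S}$. Since $r\theta=d\eps^{-2}$, it remains to show that the numbers
\[
\delta_j=d\,\big|\la\Var_j\phi\ra-2\tr\big((S-Q_j)\Phi(S+Q_j)\big)\big|
\]
have average at most $C\eps^3$. We always have $\delta_j\le C$, so we may restrict to $\eps^3r\le j\le(1-\eps^3)r$. In this range $\theta_j\ge\eps d$.

Given $\cF_j$, make the observation of strength $b=\eps^{16}d$. Let $m$ and $K$ be the resulting conditional mean and covariance, and put $e_j^2=\la|m-m_j|^2\ra$. Lemma \ref{lem:stab} with $\ell=\eps^6r$ gives $e_j^2\le2(q_{j+\ell}-q_j)+8\eps^6$. For any $\ell$ we have $\sum_j(q_{j+\ell}-q_j)\le\ell$. So $r^{-1}\sum_je_j\le C\eps^3$ and, by Lemma \ref{lem:conc}, $r^{-1}\sum_j\rho_j\le C\eps^{11}$.

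By (\ref{eq:cov}) and (\ref{eq:pin}), the part of $\la\Var_j\phi\ra$ explained by the observation is at most
\[
d^{-1}\big\la\|mm^T+K-m_jm_j^T\|_F^2\big\ra\le d^{-1}(8e_j^2+2/b).
\]
By Lemma \ref{lem:wick} with $\Sigma=\Phi(S)$, the remaining part is $2\la\tr(K\Phi(S+mm^T))\ra$, up to $C\eps^3/d$. We make three replacements in this expression.
\begin{itemize}
\item Replacing $mm^T$ by $m_jm_j^T$ costs at most $4e_j/d$, by (\ref{eq:el1}).
\item Replacing $m_jm_j^T$ by $Q_j$ costs at most $2\rho_j/\sqrt{bd}=2\eps^{-8}\rho_j/d$, by (\ref{eq:pin}) applied given $\cF_j$.
\item Replacing $\la K\ra$ by $S-Q_j$ costs at most $4e_j^2/d$, since their difference has trace norm $e_j^2$.
\end{itemize}
Thus $\delta_j\le C(\eps^3+e_j+\eps^{-8}\rho_j)$, which has the required average.
\end{proof}

\subsection{Handling the random dual}\label{sec:handle}

In \cite{S1}, tightness is checked through a system of two replicas, using the explicit form of the dual on the sphere. No explicit form is available on a general set. We use the following exact statement in its place. It requires no assumption on the covariance.

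\begin{theorem}\label{thm:concave}
Let $\nu$ be a probability on $\{1,\dots,n\}$. Let $E$ be a log-concave random vector in $\mR^n$, possibly constant, and let $Y\sim\mathcal N(0,\Gamma)$ be independent of it. Then
\[
\Gamma\mapsto\inf_{w\in\mR^n}\Big(\mE\max_{a\le n}(Y_a+E_a+w_a)-\nu(w)\Big)
\]
is concave on the cone of positive semi-definite matrices.
\end{theorem}

By Kantorovich duality, the infimum is the largest value of $\mE(Y_a+E_a)$ over all ways of selecting a random index $a$ with law $\nu$.

The proof needs a Brascamp--Lieb inequality with a matrix weight. We derive it by H\"ormander's $L^2$ method \cite{Hor}, whose real matrix-valued form is due to Raufi \cite{Raufi} and Cordero-Erausquin \cite{CE}. The positivity that we compute is the real form of a classical fact: the tangent bundle of complex projective space is Nakano semi-positive.

For $y\in\mR^n$ put $\varphi(y)=\log\sum_ae^{y_a}$, $p=\nabla\varphi$ and $J=\nabla^2\varphi=\diag(p)-pp^T$.

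\begin{lemma}\label{lem:bl}
Let $y$ have density $e^{-U}$ on $\mR^n$, with $U$ smooth and convex. For every symmetric matrix $A$,
\[
\min_{z\in\mR^n}\mE\,(Ap-z)^TJ(Ap-z)\le\tfrac12\,\mE\tr(AJAJ).
\]
\end{lemma}

\begin{proof}
Consider the Hilbert space of maps $u:\mR^n\to\mR^n/\mR\mathbf 1$ with inner product $(u,u')=\mE\,u^TJu'$. Here $u^TJu'$ is the covariance of $u$ and $u'$ under $p$. Differentiating this covariance shows that the formal adjoint of $\partial_a$ is $\partial_a^*=-\partial_a-\Theta_a$, where
\[
\Theta_au=(u_a-p^Tu)\,\mathbf e_a-(p_a+\partial_aU)\,u
\]
and $\mathbf e_a$ is the $a$-th basis vector. Consequently
\[
-(\partial_b\Theta_a)u=(Ju)_b\,\mathbf e_a+(J_{ab}+\partial_a\partial_bU)\,u .
\]

Let $\mathcal L=\sum_a\partial_a^*\partial_a$. Take a smooth compactly supported $v$, and let $V$ be the matrix with columns $\partial_av$. Commuting $\partial_b$ with $\partial_a^*$ gives
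\begin{align*}
(\mathcal Lv,\mathcal Lv)&=\sum_{a,b}(\partial_a\partial_bv,\partial_a\partial_bv)-\sum_{a,b}\big((\partial_b\Theta_a)\partial_av,\partial_bv\big)\\
&\ge\mE\big(\tr(JVJV)+\tr(JV^TJV)\big)=2\,\mE\|J^{1/2}V_sJ^{1/2}\|_F^2,
\end{align*}
where $V_s=(V+V^T)/2$ and we used $\nabla^2U\succeq0$. Since $\partial_a(Ap)=AJ\mathbf e_a$ and $A$ is symmetric,
\[
(Ap,\mathcal Lv)=\mE\tr(JAJV)=\mE\tr(JAJV_s).
\]
The Cauchy--Schwarz inequality now gives
\[
(Ap,\mathcal Lv)^2\le\tfrac12\,\mE\tr(AJAJ)\,(\mathcal Lv,\mathcal Lv).
\]

It remains to check that the maps $\mathcal Lv$ are dense in the orthogonal complement of the constants. Let $u$ be orthogonal to all of them. Then $\mathcal Lu=0$, and $u$ is smooth because the principal part of $\mathcal L$ is $-\Delta$. Testing against $\chi^2u$, with $\chi$ a scalar cutoff, gives
\[
\sum_a(\chi\partial_au,\chi\partial_au)\le4\sup|\nabla\chi|^2\,(u,u).
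\]
Letting $\chi\uparrow1$ with $\sup|\nabla\chi|\to0$ shows that $u$ is constant.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:concave}]
Indices outside the support of $\nu$ are removed by sending $w_a\to-\infty$, so we assume full support. The maximum is the uniform limit of $\lambda^{-1}\varphi(\lambda\,\cdot)$ as $\lambda\to\infty$. By scaling, it suffices to treat $\varphi$ in place of the maximum. By continuity, it suffices to consider a segment $\Gamma+sA$ of positive definite matrices.

Let $g(s)$ be the infimum along this segment, and let $w$ attain it at $s=0$. The vector $y=Y+E+w$ has a smooth positive log-concave density. Let $z$ be the minimizer in Lemma \ref{lem:bl}, and put $u=z-\frac12(A_{aa})_a$. Using $w+su$ in place of the optimal vector gives a smooth function $\hat g\ge g$ with $\hat g(0)=g(0)$. By the heat equation,
\[
\hat g''(0)=\mE\,\mathcal D^2\varphi(y),\qquad\mathcal D=\tfrac12\sum_{a,b}A_{ab}\partial_a\partial_b+u^T\nabla .
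\]
We have $\mathcal D\varphi=z^Tp-\frac12p^TAp$, and therefore $\mathcal Dp=\nabla\mathcal D\varphi=J(z-Ap)$. The chain rule gives
\[
\mathcal D^2\varphi=(z-Ap)^TJ(z-Ap)-\tfrac12\tr(AJAJ).
\]
So $\hat g''(0)\le0$ by Lemma \ref{lem:bl}. The same argument applies at every point of the segment. A continuous function that is touched from above in this way at every point is concave.
\end{proof}

\begin{corollary}\label{cor:concave}
For finite $T$ and every probability $\nu$ on $T$, the function
\[
\cV_\nu(\omega)=\inf_{w\in\mR^T}\big(F(f+w;\omega)-\nu(w)\big)
\]
is concave on $\Omega$.
\end{corollary}

\begin{proof}
As before, we assume that $\nu$ has full support. The terms $-\frac{\theta_j}2\diag\Gamma_j$ only shift $w$ and change $\cV_\nu$ by a linear function of $\omega$, so we omit them. We approximate (\ref{eq:rec}) by a finite version of Ruelle's cascade \cite{Ruelle}.

Use indices $(\alpha_1,\dots,\alpha_r,x)$ with $1\le\alpha_j\le M_j$ and $x\in T$. To each prefix $(\alpha_1,\dots,\alpha_j)$ attach an independent copy of $Y_j$ and a variable $(\mathsf g-\log M_j)/\theta_j$. To each full index attach a variable $\mathsf g/\beta$. Here the $\mathsf g$'s are independent standard Gumbel variables. The value of an index is $f(x)$ plus everything attached along it, with the copies of $Y_j$ evaluated at $x$.

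The Gumbel part of this process is log-concave. The covariance of the Gaussian part is linear in $\omega$. Apply Theorem \ref{thm:concave} to the product of the uniform law on the $\alpha$'s and $\nu$. The function being minimized is convex and invariant under the automorphisms of the tree. By averaging, we may take $w$ to depend on $x$ only.

For numbers $a_i$, the variable $\max_i(a_i+\mathsf g_i/\lambda)$ has the law of $\lambda^{-1}\log\sum_ie^{\lambda a_i}+\mathsf g/\lambda$. Apply this from the leaves to the root. Up to a constant, the expected maximum is the mean of the output of (\ref{eq:rec}), with the $j$-th expectation replaced by an average of $M_j$ independent samples. Each sample carries an independent factor $e^{\theta_j\mathsf g/\theta_{j+1}}$, which has finite mean because $\theta_j<\theta_{j+1}$.

Let $M_1\to\infty$, then $M_2\to\infty$, and so on. The law of large numbers applies in $L^1$ at each stage. Each average is followed by a power smaller than one, or at the root by a logarithm that is bounded below by the average of the logarithms, so the expectations converge. The expected maximum thus tends to $F(f+w;\omega)$ plus a constant independent of $w$ and $\omega$. All these functions of $w$, including the successive limits, are convex. After subtracting $\nu(w)$ they are coercive modulo constants. Their infima therefore converge, and concavity passes to the limit.
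\end{proof}

\subsection{Checking strong random duality}

We first find one large piece on which the dual does not exceed the primal.

\begin{theorem}\label{thm:piece}
Assume (\ref{eq:cov}). Let $|T|\le(3d)^d$, let $T$ have $\Phi$-diameter at most $d^{-3/4}$, and let $\max f-\min f\le1$. There are a set $T'\subset T$ with $|T'|\ge e^{-C\tau}|T|$ and a profile $(Q,S)$ such that $\|S-Q_1\|_F\le d^{-1/3}$, the matrix $S$ is in the convex hull of $\{xx^T:x\in T\}$, and
\[
\sup_P\big(\psi_{T'}(P)-\Lambda_{Q,S}(\omega_P-\omega_X)\big)\le\mE\xi(T)+C\eps .
\]
\end{theorem}

\begin{proof}
Let $\mu_0$ be uniform on $T$. Let $\omega$ be a contact point for $\omega_X$, with profile $(Q,S)$ and with $\mu=e^{-\tau w_\omega}\mu_0$. The two properties of the profile follow from its definition and Theorem \ref{thm:hj}.

\emph{Step 1: laws close to $\mu$ are nearly optimal.} Let $\nu$ be a probability on $T$. The Gibbs variational principle gives
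\begin{equation}\label{eq:v1}
\cV_\nu(\omega')-\tau^{-1}\KL(\nu\|\mu_0)\le\bar F(\omega')\qquad\text{for all }\omega'\in\Omega.
\end{equation}
The same principle and (\ref{eq:jensen}) give
\[
F(f+w_\omega+w;\omega)\ge\bar F(\omega)+\nu(w)-\tau^{-1}\KL(\nu\|\mu).
\]
Since $\KL(\nu\|\mu_0)=\KL(\nu\|\mu)-\tau\nu(w_\omega)$, we get
\begin{equation}\label{eq:v2}
\cV_\nu(\omega)-\tau^{-1}\KL(\nu\|\mu_0)\ge\bar F(\omega)-2\tau^{-1}\KL(\nu\|\mu).
\end{equation}
Moreover, by (\ref{eq:ends}), (\ref{eq:holder}) and (\ref{eq:close}),
\begin{equation}\label{eq:v3}
\cV_\nu(\omega)\le F(f;\omega)\le\mE\xi(T)+C\eps .
\end{equation}
Take $\nu=\mu$ in (\ref{eq:v2}) and (\ref{eq:v3}). As $\bar F\ge\min f$ and $\mE\xi(T)\le\max f+C$, we find $\KL(\mu\|\mu_0)\le C\tau$.

\emph{Step 2: concavity carries the tangent bound to the dual.} Apply (\ref{eq:net}) at each level with $\rho=\eps^2/(2r)$. This shows that the set of all $\omega_P$ has an $\eps^2$-net of size $\mathsf M$, with $\log(2\mathsf M)\le Cr^3\eps^{-5}$.

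Let $\nu\le2\mathsf M\mu$, and let $P$ be a chain. Put $\eta=\omega_P-\omega$ and $\delta=\eps^4/r$. By (\ref{eq:el1}), $\|\eta\|^2\le Cr$. Corollary \ref{cor:concave}, followed by (\ref{eq:v1}), (\ref{eq:v2}) and (\ref{eq:contact}), gives
\[
\cV_\nu(\omega_P)-\cV_\nu(\omega)\le\frac{\cV_\nu(\omega+\delta\eta)-\cV_\nu(\omega)}\delta\le\nabla\bar F(\omega)[\eta]+C\eps^{-3}\delta r+\frac{2\log(2\mathsf M)}{\tau\delta}.
\]
The second term on the right equals $C\eps$. The third is at most $Cr^5\eps^{-9}/d\le\eps$. By (\ref{eq:close}), (\ref{eq:contact}) and Theorem \ref{thm:hj}, the first is within $C\eps$ of $\Lambda_{Q,S}(\omega_P-\omega_X)$. Together with (\ref{eq:v3}),
\[
\sup_{\nu\le2\mathsf M\mu}\cV_\nu(\omega_P)\le a_P:=\mE\xi(T)+\Lambda_{Q,S}(\omega_P-\omega_X)+C\eps .
\]

\emph{Step 3: from laws to a set.} The laws $\nu\le2\mathsf M\mu$ form a compact convex set. By the minimax theorem, there is $w_P\in\mR^T$ with
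\[
F(f+w_P;\omega_P)\le a_P+\eps\qquad\text{and}\qquad\min_{\nu\le2\mathsf M\mu}\nu(w_P)=0,
\]
where the second condition is arranged by adding a constant. Then $\mu(w_P<0)<1/(2\mathsf M)$. Otherwise, conditioning $\mu$ on this event would give an allowed $\nu$ with $\nu(w_P)<0$.

Let $T'$ be the set on which $w_P\ge0$ for every $P$ in the net. Then $\mu(T')\ge1/2$. For $P$ in the net, monotonicity gives
\[
\psi_{T'}(P)\le F(f+w_P;\omega_P)\le a_P+\eps.
\]
By (\ref{eq:ends}), (\ref{eq:holder}) and (\ref{eq:contact}), this extends to all chains at a cost of $C\eps$. Finally, data processing gives
\[
\tfrac12\log\big(1/\mu_0(T')\big)\le\KL(\mu\|\mu_0)+\log2\le C\tau. \qedhere
\]
\end{proof}

\subsubsection{Assembling the partition}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Consider any allowed partition. Each $\xi(T_i)$ is a $d^{-1/2}$-Lipschitz function of the underlying standard normals. Gaussian concentration and Theorem \ref{thm:upper} give
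\begin{equation}\label{eq:union}
\mE\xi(T)\le\max_i\mE\xi(T_i)+\sqrt{2\log M/d}\le\max_iL(T_i)+C\eps .
\end{equation}

For the converse, use (\ref{eq:net}) to split $T$ into at most $\exp(C\sqrt d\log d)$ sets of $\Phi$-diameter at most $d^{-3/4}$. Split each of them into a low part, where $f\le\sup_Tf-1$, and the remaining high part.

On a low part, take $Q_1=\dots=Q_r=S=x_0x_0^T$, where $x_0$ is any of its points. This profile is admissible and has $\Lambda_{Q,S}=0$. Since $\tr\Phi(P_r)\le1$, (\ref{eq:mono}) and (\ref{eq:skel}) bound $\psi(P)$ by $\sup_Tf+C\eps$ for every $P$. This is at most $\mE\xi(T)+C\eps$.

On a high part, take a skeleton. Apply Theorem \ref{thm:piece} to it, remove the resulting set $T'$, and repeat with what is left. Every step removes at least a fraction $e^{-C\tau}$ of the remaining points. So the process ends after at most $1+e^{C\tau}d\log(3d)$ steps. The corresponding sets $\hat T'$ partition the high part. Each profile produced is admissible for the whole high part, because $S$ is a mixture of matrices $xx^T$ from it. By (\ref{eq:skel}) and the monotonicity of $\xi$ in the set, $L(\hat T')\le\mE\xi(T)+C\eps$.

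Since $\tau\le Cd^{0.904}$, the total number of pieces is at most $\exp(d^{0.91})$.
\end{proof}

\subsubsection{Symmetric problems}

In the presence of enough symmetry, the partition is explicit.

\begin{corollary}\label{cor:sym}
In the setting of Theorem \ref{thm:main}, let $|T|\le(3d)^d$. Let $\mathcal G$ be a finite group of orthogonal matrices that preserves $T$ and $f$, and preserves the law of $X$ under conjugation. Suppose that $\|\Phi(gxx^Tg^T-xx^T)\|_F\le d^{-3/4}$ for all $g\in\mathcal G$ and all unit vectors $x$. If $T$ consists of at most $\exp(d^{0.91})$ orbits, then
\[
\Big|\mE\xi(T)-\max_{\text{orbits }O}L(O)\Big|\le Cd^{-1/500}.
\]
\end{corollary}

\begin{proof}
One direction is (\ref{eq:union}). For the other, apply Theorem \ref{thm:piece} to an orbit $O$. We obtain a set $T'\subset O$ and a profile admissible for $O$. A random translate of $T'$ contains a given point of $O$ with probability at least $e^{-C\tau}$. So $O$ is covered by at most $1+e^{C\tau}\log|O|$ translates $gT'$.

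By Minkowski's inequality at each level of (\ref{eq:psi}), $e^{\theta\psi_T(P)}$ is subadditive in $T$. Since $\tau/\theta=\eps^2$, we get $\psi_O(P)\le\max_g\psi_{gT'}(P)+\eps$. Invariance gives $\psi_{gT'}(P)=\psi_{T'}(g^TPg)$. The hypothesis gives $\|\omega_{g^TPg}-\omega_P\|^2\le rd^{-1/2}$. So $\psi_O(P)\le\psi_{T'}(P)+C\eps$, by (\ref{eq:ends}) and (\ref{eq:holder}). Hence $L(O)\le\mE\xi(O)+C\eps$.
\end{proof}

For example, let $X$ have independent entries on and above the diagonal, with any variances not exceeding $1/(2d)$. Let $T\subset\{\pm d^{-1/2}\}^d$ be any binary linear code, and let $f=0$. The code acts transitively on itself by sign changes. These fix the diagonal of $\Phi(xx^T)$, and the off-diagonal part has Frobenius norm at most $1/d$. So $\mE\xi(T)=L(T)+O(d^{-1/500})$ with no partition, for every such code and every such variance profile.

\section{Conclusion}

We have shown that a lifted random dual, applied to the pieces of a suitable partition, computes the maximum of a Gaussian quadratic form over any subset of the unit ball. The only condition on the matrix is the covariance bound (\ref{eq:cov}). This carries the program of \cite{S1,S2} from the spectral edge to general non-convex programs, and from Kronecker covariances to unstructured ones. The two-replica check of strong duality is replaced by concavity in the covariance.

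Three limitations remain. The error is negligible only when the covariance exceeds the GOE scale by at most a small power of $d$, which is more restrictive than intrinsic freeness for spectra \cite{BBH,BCSH}. Outside the setting of Corollary \ref{cor:sym}, the optimal partition is not explicit. Min-max programs are not covered.

\end{document}
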